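# Learning to Impersonate by Avoiding Bad Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Alice recognizes Bob by a secret they share, and Eve listens to their conversation in the hope of taking his place. Naor and Rothblum proved that an efficient Eve can learn to imitate every efficient Bob exactly when almost one-way functions do not exist. How much machinery does this theorem need? Must Eve be able to sample a random explanation of what she has heard? Does Bob need pseudorandomness to stop her?

We give a short proof that uses neither distributional inversion nor pseudorandom generators. Eve stops at a random time, writes down random linear equations on Bob's coins, and accepts *any* explanation that satisfies as long a prefix of them as she can manage. She uses $O(\log|S_{init}|/(\delta^2\varepsilon^2))$ samples, where the original theorem allows $O(\log|S_{init}|/(\delta^2\varepsilon^4))$. No result from cryptography is used without proof.

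## 1 Introduction

In *The Return of Martin Guerre*, an impostor lives for years in another man's village. He lacks that man's memories, but he has a story that fits what the villagers have seen. An eavesdropper who can invert every efficient function is in a similar position. Given Bob's messages, she can find an *explanation*: a sequence of coin tosses, including those that chose his secret, that would have produced these messages.

An arbitrary explanation is not enough. Suppose Bob's secret is the bias of a coin, $1/3$ or $2/3$, and his messages are tosses of this coin. Every transcript can be explained with either bias, and an inverter may always choose the wrong one. Earlier proofs therefore equip Eve with a stronger tool, such as a sampler of almost uniformly random explanations.

Less is needed. At a random time, misleading explanations are rare. A suitable number of random linear equations is likely to eliminate *all* of them while leaving some of the others. After that, it does not matter which explanation the inverter prefers.

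### 1.1 The Model

We use the model of Naor and Rothblum [9].

**Definition 1.1.** An *adaptively changing distribution* (ACD) is a pair $(\mathcal G,\mathcal D)$ of probabilistic algorithms. First, $\mathcal G(1^n)$ produces a public state $p_0$ and a secret state $s_0\in S_{init}$. Each activation of $\mathcal D$ then uses fresh coins to turn $(p_i,s_i)$ into $(p_{i+1},s_{i+1})$. The ACD is *efficiently constructible* if $\mathcal G$ and $i$ activations of $\mathcal D$ can be run in time $\mathrm{poly}(n,i)$.

For a *transcript* $y=(p_0,\dots,p_k)$, let $D(y)$ be the distribution of $p_{k+1}$ given $y$. Let $D^s(y)$ be its distribution given both $y$ and $s_0=s$.

**Definition 1.2.** A *learner* knows $n$, $\mathcal G$ and $\mathcal D$. It reads public states until it chooses to stop, having seen $y=(p_0,\dots,p_k)$, and outputs a hypothesis. We say that it used $k$ *samples*. It *$(\varepsilon,\delta)$-learns* the ACD if, for all large $n$, with probability at least $1-\delta$ the hypothesis specifies a distribution within statistical distance $\varepsilon$ of $D^{s_0}(y)$.

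An efficiently constructible ACD is *hard to $(\varepsilon,\delta)$-learn* with a given number of samples if no polynomial-time learner does so with that many samples.

Like the learners of [9], ours output a state $h\in S_{init}$, which specifies $D^h(y)$. A state inconsistent with $y$ specifies no distribution and counts as a failure. Our hardness result also covers learners that output a sampling circuit.

Throughout, $\sigma=\sigma(n)$ is an upper bound on the entropy $H(s_0\mid p_0)$ that is known to the learner, for instance $\lceil\log|S_{init}|\rceil$. For efficient learners this means that $\sigma$ is polynomially bounded and computable in time $\mathrm{poly}(n)$.

### 1.2 Our Results

We reprove the main theorem of [9].

**Theorem** ([9, Theorem 4.2]). *Almost one-way functions exist if and only if, for some inverse polynomials $\varepsilon$ and $\delta$, some ACD is hard to $(\varepsilon,\delta)$-learn with $O\big(\log|S_{init}|/(\delta^2\varepsilon^4)\big)$ samples.*

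It follows from Theorem 4.1, whose learner needs only $72\sigma/(\delta^2\varepsilon^2)$ samples. On the way, Section 3 recovers the information-theoretic result [9, Theorem 3.1].

Appendix A is not needed for either theorem. It derives the Impagliazzo–Luby theorem from our main lemma, and with it an efficient learner that uses $O(\sigma/(\delta\varepsilon^2))$ samples and can output a sampling circuit.

### 1.3 A Discussion of the Proof

The learner of [9] tests in every round whether it may stop. The test uses two nested distributional inverters and a sharpening of a theorem of Goldreich [3]. The analysis also needs an estimate for the Hessian of the entropy function and a probabilistic recurrence.

Later work [5, 10] avoids testing. The shortest proof we can assemble from the literature has three parts:

1. Stop at a random round, and apply the chain rule and Pinsker's inequality.
2. Sample the secret from its posterior distribution, by the Impagliazzo–Luby theorem [8], which in turn uses Yao's amplification [13].
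3. For the converse, construct a pseudorandom generator from a one-way function [4].

The first part is short, and we keep it. Nearly all the work lies inside the theorems quoted in the other two parts, and these are what we replace.

For the second part, the usual way to sample by hashing is to leave the inverter no choice. One adds equations until solutions are isolated, repeats queries that mostly have no solution, and shows that the resulting distribution is nearly uniform. Our Lemma 4.2 lets many solutions survive and lets the inverter choose among them adversarially. It draws one system of equations, and its analysis is one union bound and one variance bound. Yao's amplification is still needed, and we include its short proof.

The third part becomes a direct reduction from inverting a function. The hard ACDs of [9] can be made deterministic or static. Ours is neither, but the theorem does not ask for these properties.

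### 1.4 Related Work and Attribution

**Learning and prediction.** Bounding cumulative prediction error by the chain rule goes back to Solomonoff [11]. Hirahara and Nanashima [5] combine this idea with the universal extrapolation of Impagliazzo and Levin [7]. They improve the sample complexity of [9] and even learn ACDs whose description is unknown, a task we do not address. Qian and Zhandry [10] use a random stopping round and posterior sampling to impersonate quantum parties, and their Section 2.1 sketches the classical case. Section 3 below is this known argument.

**Cryptographic primitives.** Lemma 4.1 is Yao's [13]. Inverting a function together with a hash of its input comes from [7, 8], and thinning a set by random linear equations is familiar from Valiant and Vazirani [12]. Our variance computation is the one behind the leftover hash lemma (see [4]). The contribution here is the observation that learning only requires avoiding a sparse set, together with the short proof that this can be done.

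**Identification.** Our hard ACD opens one commitment and makes a new one in every message. This pattern is borrowed from the Guy Fawkes protocol of Anderson et al. [1]. In the quantum setting, Hiroka, Hsieh and Shirakawa [6] derive hardness of prediction from one-way puzzles.

## 2 Definitions and Notation

We write $\log$ for the base-2 logarithm, $\Delta$ for statistical distance, and PPTM for a probabilistic polynomial-time Turing machine. All algorithms receive $1^n$. Inverse polynomials take values in $(0,1]$. The *density* of $B\subseteq\{0,1\}^m$ is $|B|/2^m$.

From information theory [2] we use the chain rule for mutual information and Pinsker's inequality, in the form $\mathrm{KL}(\mu\|\nu)\ge 2\Delta(\mu,\nu)^2$.

An *efficient function* is a polynomial-time computable family of maps on $\{0,1\}^{m(n)}$, with $m$ polynomially bounded and efficiently computable. Tuples are encoded injectively and padded as needed. An algorithm *inverts $f$ with probability $\rho$* if, given $f(x)$ for uniform $x$, it returns some preimage with probability $\rho$. We write $f^t(x_1,\dots,x_t)=(f(x_1),\dots,f(x_t))$.

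**Definition 2.1.** An efficient function is *almost one-way* if there is no PPTM that, for some polynomial $P$ and all large $n$, inverts it with probability at least $1/P(n)$.

## 3 Learning in the Information Theoretic Setting

**Theorem 3.1.** *Every ACD can be $(\varepsilon,\delta)$-learned, by a computationally unbounded learner, with at most $4\sigma/(\delta\varepsilon^2)$ samples.*

*Proof.* Call a consistent pair $(s,y)$ *bad* if $\Delta(D^s(y),D(y))>\varepsilon/2$. By the triangle inequality,

$$\text{if neither }(s,y)\text{ nor }(h,y)\text{ is bad, then }\ \Delta(D^s(y),D^h(y))\le\varepsilon. \tag{1}$$

**Lemma 3.1.** *Let $k$ be uniform in $\{0,\dots,q-1\}$ and independent of the run, and let $y=(p_0,\dots,p_k)$. Then $(s_0,y)$ is bad with probability at most $2\sigma/(q\varepsilon^2)$.*

*Proof.* Put $y_i=(p_0,\dots,p_i)$. By definition, $I(s_0;p_{i+1}\mid y_i)=\mathbb E\,\mathrm{KL}(D^{s_0}(y_i)\,\|\,D(y_i))$. Pinsker's inequality and the chain rule give

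$$2\sum_{i=0}^{q-1}\mathbb E\big[\Delta(D^{s_0}(y_i),D(y_i))^2\big]\le\sum_{i=0}^{q-1}I(s_0;p_{i+1}\mid y_i)=I(s_0;p_1,\dots,p_q\mid p_0)\le\sigma .$$

Hence $\mathbb E[\Delta(D^{s_0}(y),D(y))^2]\le\sigma/(2q)$. Apply Markov's inequality with threshold $\varepsilon^2/4$. □

The learner takes $q=\lfloor4\sigma/(\delta\varepsilon^2)\rfloor+1$, reads $k$ samples for a uniform $k<q$, and draws $h$ from the distribution of $s_0$ given $y$. The pairs $(h,y)$ and $(s_0,y)$ are identically distributed, so each is bad with probability at most $\delta/2$. The theorem follows from (1). □

## 4 Hard to Learn ACDs and Almost One-Way Functions

### 4.1 Two Lemmas on Inversion

**Inverting almost always.** We begin with the standard amplification of an inverter.

**Lemma 4.1** (Yao [13]). *Suppose almost one-way functions do not exist. For every efficient $g$ and inverse polynomial $\eta$, some PPTM inverts $g$ with probability at least $1-\eta$ for all large $n$.*

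*Proof.* Let $t=\lceil2n/\eta\rceil$. Some PPTM $\mathcal W$ inverts $g^t$ with probability at least $1/P$ for all large $n$, where $P$ is a polynomial. A *trial* on $y$ runs $\mathcal W$ once for each position $i\le t$, with $y$ in position $i$ and images of fresh random inputs elsewhere. The trial succeeds if some run inverts its tuple, which yields a preimage of $y$.

Call $y$ *hard* if a trial on it succeeds with probability below $1/(2Pt)$, and let $\mu$ be the probability that $g(x)$ is hard. For each $i$, the probability that $\mathcal W$ inverts a random tuple and its $i$-th entry is hard is at most $1/(2Pt)$. Therefore

$$1/P\le(1-\mu)^t+1/(2P),$$

so $\mu\le\ln(2P)/t\le\eta/2$ for large $n$. The inverter makes $2Ptn$ trials. If $y$ is not hard, they all fail with probability at most $e^{-n}\le\eta/2$. □

**Inverting away from a sparse set.** The next lemma is the heart of the proof. Its algorithm does not depend on the set $B$, which need not be efficiently recognizable.

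**Lemma 4.2.** *Suppose almost one-way functions do not exist. For every efficient $f$ on $\{0,1\}^m$ and inverse polynomial $\gamma$, there is a PPTM $\mathcal M$ with the following property. For all large $n$ and every $B\subseteq\{0,1\}^m$, of density $\beta$ say,*

$$\Pr_{x,\,\mathcal M}\big[\mathcal M(f(x))\in f^{-1}(f(x))\setminus B\big]\ \ge\ 1-2\gamma-2\beta/\gamma .$$

*Proof.* Let $w$ be the least power of two above $m$. For $A\in\mathbb F_2^{w\times m}$, $b\in\mathbb F_2^w$ and $0\le j<w$, let $A_j$ and $b_j$ consist of the first $j$ rows. Define

$$g(x,A,j)=(f(x),\,j,\,A_j,\,A_jx).$$

By Lemma 4.1, some PPTM $\mathcal I$ inverts $g$ with failure probability at most $\gamma/(2w)$.

**The algorithm $\mathcal M$ on input $y$:**

1. Choose $A$ and $b$ uniformly.
2. For each $j<w$, run $\mathcal I$ on $(y,j,A_j,b_j)$. Query $j$ *succeeds* if it returns a preimage under $g$, and hence an $x'$ with $f(x')=y$ and $A_jx'=b_j$.
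3. Output the $x'$ from the largest successful $j$, or $0^m$ if there is none.

Fix an image $y$ and let $V=f^{-1}(y)$. Let $e_j(y)$ be the probability that $\mathcal I$ fails on $g(x,A,j)$, for uniform $x\in V$ and uniform $A$. Put $e(y)=\sum_{j<w}e_j(y)$. By the choice of $\mathcal I$, we have $\mathbb E_x[e(f(x))]\le\gamma/2$.

For the analysis, fix the least $j\ge0$ such that

$$\lambda:=|V|/2^j\le2/\gamma .$$

Then $j\le m$, and either $j=0$ or $\lambda>1/\gamma$. Say that $v\in V$ *survives* if $A_jv=b_j$. If query $j$ succeeds, then $\mathcal M$ outputs a survivor, because its output satisfies at least the first $j$ equations. So $\mathcal M$ can miss $V\setminus B$ in only two ways.

*An element of $B$ survives.* Each element of $V$ survives with probability $2^{-j}$, so this has probability at most

$$|V\cap B|\,2^{-j}\ \le\ \frac2\gamma\cdot\frac{|V\cap B|}{|V|}. \tag{2}$$

*Query $j$ fails.* Let $\Phi$ be the indicator of this event, and let $Z$ be the number of survivors divided by $\lambda$, so that $\mathbb E Z=1$. For $v\ne v'$, the pair $(A_jv-b_j,\,A_j(v-v'))$ is uniform. Survivals are therefore pairwise independent, and $\operatorname{Var}Z\le1/\lambda$. If $j=0$, then $Z$ is constant. In both cases $\operatorname{Var}Z\le\gamma$.

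Given $A_j$ and $b_j$, a uniform $x\in V$ satisfies $A_jx=b_j$ with probability $Z\,2^{-j}$. Thus replacing the uniform $b_j$ by $A_jx$ reweights each query by the factor $Z$, which gives $e_j(y)=\mathbb E[Z\Phi]$. Since $1\le 1+Z^2=2Z+(Z-1)^2$,

$$\mathbb E\,\Phi\ \le\ 2\,\mathbb E[Z\Phi]+\operatorname{Var}Z\ \le\ 2e(y)+\gamma. \tag{3}$$

Finally, average over $y=f(x)$. The bound (2) averages to $2\beta/\gamma$, and (3) averages to at most $2\gamma$. □

### 4.2 The Equivalence

**Theorem 4.1.**

*(a) If almost one-way functions do not exist, then for all inverse polynomials $\varepsilon,\delta$, every efficiently constructible ACD is $(\varepsilon,\delta)$-learned by some PPTM with at most $72\sigma/(\delta^2\varepsilon^2)$ samples.*

*(b) If almost one-way functions exist, then some efficiently constructible ACD is not $(\frac12,\frac12)$-learned by any PPTM, however many samples it uses.*

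*Proof of (a).* Let $q\geq 1$ be the least power of two with $q\ge36\sigma/(\delta^2\varepsilon^2)$. Let the string $x$ consist of a number $k\in\{0,\dots,q-1\}$ and coins for $\mathcal G$ and $q-1$ activations of $\mathcal D$. Let $s(x)$ be the resulting initial secret, and let $f(x)=(p_0,\dots,p_k)$ be the resulting transcript. The function $f$ is efficient. Take $\mathcal M$ from Lemma 4.2 with $\gamma=\delta/4$.

**The efficient learner:**

1. Choose $k<q$ uniformly and read $y=(p_0,\dots,p_k)$.
2. Output $h=s(\mathcal M(y))$.

This uses at most $q-1\le72\sigma/(\delta^2\varepsilon^2)$ samples. The learner's $k$ and the ACD's coins together form a uniform $x$, with $y=f(x)$ and $s_0=s(x)$. By Lemma 3.1, the set

$$B=\{x:\ (s(x),f(x))\text{ is bad}\}$$

has density $\beta\le\delta^2/18$. By (1), the learner succeeds whenever $x\notin B$ and $\mathcal M(y)\in f^{-1}(y)\setminus B$. It therefore fails with probability at most

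$$\beta+2\gamma+\frac{2\beta}{\gamma}\ \le\ \frac{\delta}{18}+\frac\delta2+\frac{8\delta}{18}=\delta. \qquad\square$$

*Proof of (b).* Let $F$ be almost one-way, and let $u,z_0,z_1,\dots$ be independent uniform inputs to $F$. The generator chooses $u$ and $z_0$, and the $i$-th activation chooses $z_i$. The states are

$$s_i=(u,z_i),\qquad p_0=(F(u),F(z_0)),\qquad p_{i+1}=(F(u),\,z_i,\,F(z_{i+1})).$$

Suppose a PPTM $(\frac12,\frac12)$-learns this ACD. Let $T\le\mathrm{poly}(n)$ bound its number of samples, with $T+2$ a power of two. When it stops after $k$ samples, neither $u$ nor $z_k$ has been published.

If it succeeds with a state $(u',z')$, that state is consistent with the transcript, so $F(u')=F(u)$. If it succeeds with a circuit, then with probability at least $1/2$ the middle entry of a sample from the circuit is a preimage of $F(z_k)$, because this always holds under $D^{s_0}(y)$. So with probability at least $1/4$ we invert the image of a string that has not been published.

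To invert a challenge, pick one of the $T+2$ strings $u,z_0,\dots,z_T$ uniformly and use the challenge as its image. Choose the other strings honestly and simulate the learner, giving up if the picked string must be published. Up to that point the simulation is a true run, and the pick is independent of this run. Hence we invert $F$ with probability at least $1/(4(T+2))$ for all large $n$, a contradiction. □

As in [9], the generator may also receive a public auxiliary input drawn from a known, efficiently samplable distribution: let $\mathcal G$ draw it and append it to $p_0$.

## References

[1] R. Anderson, F. Bergadano, B. Crispo, J.-H. Lee, C. Manifavas and R. Needham. "A New Family of Authentication Protocols". *Operating Systems Review* 32(4): 9–20 (1998).

[2] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, second edition. Wiley (2006).

[3] O. Goldreich. "A Note on Computational Indistinguishability". *Information Processing Letters* 34(6): 277–281 (1990).

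[4] J. Håstad, R. Impagliazzo, L. A. Levin and M. Luby. "A Pseudorandom Generator from any One-way Function". *SIAM Journal on Computing* 28(4): 1364–1396 (1999).

[5] S. Hirahara and M. Nanashima. "Learning in Pessiland via Inductive Inference". *FOCS 2023*; ECCC TR23-100.

[6] T. Hiroka, M.-H. Hsieh and Y. Shirakawa. "Universal Inductive Inference of Quantum States". arXiv:2609.36912 (2026).

[7] R. Impagliazzo and L. A. Levin. "No Better Ways to Generate Hard NP Instances than Picking Uniformly at Random". *FOCS 1990*, 812–821.

[8] R. Impagliazzo and M. Luby. "One-way Functions are Essential for Complexity Based Cryptography". *FOCS 1989*, 230–235.

[9] M. Naor and G. N. Rothblum. "Learning to Impersonate". *ICML 2006*. Theorem numbers refer to the full version.

[10] L. Qian and M. Zhandry. "Impersonating Quantum Secrets over Classical Channels". arXiv:2601.01058 (2026).

[11] R. J. Solomonoff. "Complexity-Based Induction Systems: Comparisons and Convergence Theorems". *IEEE Transactions on Information Theory* 24(4): 422–432 (1978).

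[12] L. G. Valiant and V. V. Vazirani. "NP is as Easy as Detecting Unique Solutions". *Theoretical Computer Science* 47: 85–93 (1986).

[13] A. C. Yao. "Theory and Applications of Trapdoor Functions". *FOCS 1982*, 80–91.

## A From Avoiding to Sampling

The proof above is complete without a sampler of preimages. If one is wanted, it can be obtained from Lemma 4.2 by avoiding atypical tuples.

**Theorem A.1** (Impagliazzo and Luby [8]). *Suppose almost one-way functions do not exist. For every efficient $f$ and inverse polynomial $\eta$, there is a PPTM $\mathcal S$ such that, for all large $n$ and uniform $x$, the pairs $(x,f(x))$ and $(\mathcal S(f(x)),f(x))$ are within statistical distance $\eta$.*

*Proof.* Let $\gamma=\eta/9$, and let $t$ be the least power of two with $t\ge\gamma^{-4}$. Take $\mathcal M$ from Lemma 4.2 for $f^t$ and $\gamma$. On input $y=f(x)$, the sampler puts $y$ in a uniform position $i\le t$ and fills the other positions with images of fresh random inputs. It runs $\mathcal M$ and outputs the $i$-th entry $x'$ of the answer. The position $i$ is independent of the tuple given to $\mathcal M$, and hence of its answer.

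Fix a set $Q\subseteq\{0,1\}^m$ of density $\tau$, and let $B$ consist of the tuples with more than $(\tau+\gamma)t$ entries in $Q$. By Chebyshev's inequality, $B$ has density at most $1/(t\gamma^2)\le\gamma^2$. So, except with probability $4\gamma$, the answer of $\mathcal M$ is a preimage outside $B$. It follows that

$$\Pr[x'\in Q]\le\tau+5\gamma\qquad\text{and}\qquad\Pr[f(x')\ne y]\le4\gamma .$$

Since $Q$ was arbitrary, $x'$ is within distance $5\gamma$ of uniform. Thus $(x',y)$ is within $4\gamma$ of $(x',f(x'))$, which is within $5\gamma$ of $(x,f(x))$. □

**Corollary A.1.** *In Theorem 4.1(a), $16\sigma/(\delta\varepsilon^2)$ samples suffice, and the hypothesis can be either a state or a sampling circuit.*

*Proof.* Let $q\ge1$ be the least power of two with $q\ge8\sigma/(\delta\varepsilon^2)$. Define $f$ and $s$, and read $y$, as in Theorem 4.1(a). By Lemma 3.1, $(s_0,y)$ is bad with probability at most $\delta/4$. Take $\mathcal S$ from Theorem A.1 with $\eta=\delta\varepsilon/4$.

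For a state, output $h=s(\mathcal S(y))$. The pair $(h,y)$ is within distance $\eta$ of $(s_0,y)$, so it is bad or inconsistent with probability at most $\delta/4+\eta$. By (1), the learner fails with probability at most $\delta/2+\eta\le\delta$.

For a circuit, output one that runs $\mathcal S(y)$, replays the ACD on the coins obtained, and activates $\mathcal D$ once more with fresh coins. By Markov's inequality, except with probability $2\eta/\varepsilon=\delta/2$ over $y$, the distribution of $\mathcal S(y)$ is within $\varepsilon/2$ of uniform on $f^{-1}(y)$. The circuit's output is then within $\varepsilon/2$ of $D(y)$, and so within $\varepsilon$ of $D^{s_0}(y)$ unless $(s_0,y)$ is bad. The learner fails with probability at most $3\delta/4$. □
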